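# Sorting Without Cases: A Short Proof that the Sortlet is a Valid Ansatz

Claude

*Autonomous unpublished manuscript*

## Abstract

The sortlet of Richter-Powell, Thiede, Aspuru-Guzik and Duvenaud builds a fermionic wavefunction by sorting a list of scores and multiplying the gaps by the sign of the sort. Although this sign jumps, their main result is that the product is antisymmetric and continuously differentiable. Their proof examines the derivative near each kind of tie. We replace that analysis with one telescoping sum of $2\times2$ matrices, which shows that the sortlet is a polynomial in the scores $\alpha_i$ and the functions $\max(\alpha_i-\alpha_j,0)^2$. Differentiability is then immediate. We also give short proofs of their universality result and their nodal obstruction, correcting the count of nodal domains in the latter.

## 1 Introduction

### 1.1 Overview

Variational Quantum Monte Carlo needs trial wavefunctions that change sign when two electrons of equal spin are exchanged, and that are regular enough for the kinetic energy to make sense. A determinant supplies both properties at a cost of $O(N^3)$ for $N$ electrons. The *sortlet* [1] supplies them at the $O(N\log N)$ cost of a sort.

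Regularity is the delicate property, because the sortlet is given by a different formula for each of the $N!$ orderings of its scores. The only earlier proof we know, in [1, Appendix A.3], separates configurations with no vanishing gap, one vanishing gap, and several. It treats one vanishing gap by relabelling the scores on a small ball, and several by taking limits in the product rule.

### 1.2 Our Contribution

We take the main theorem of [1] to be its Propositions 2 and 3: the sortlet is antisymmetric and $C^1$. Section 3 derives both from identities that hold at every point, tied or not. The proof needs no classification of ties, no neighbourhoods and no limits of derivatives. Its only analytic inputs are the chain rule and the fact that $\max(x,0)^2$ is $C^1$. It also gives more, namely an explicit recursion and a locally Lipschitz gradient.

Section 4 proves the other two results of [1] about the ansatz. For universality we follow the known construction and claim no simplification. For the nodal obstruction, a shorter argument gives a stronger conclusion. The exact count stated in [1] is false, and its application to lithium depends on how spin is handled; we settle both points.

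### 1.3 Why should a sort be differentiable at all?

For two scores, the sortlet is
$$(a_1-a_2)\,|a_1-a_2| \;=\; -(a_1-a_2)^2+2(a_1-a_2)_+^2,\qquad x_+^2:=\max(x,0)^2 .$$
The first term is what we would get if we forgot to sort. The second is the correction for a swap, and it switches on quadratically. We will see that every swap in an insertion sort behaves this way.

## 2 Antisymmetric Wavefunctions

Fix $N\ge2$. A permutation $g$, of sign $\sigma(g)$, acts on tuples by $(ga)_i=a_{g^{-1}(i)}$. Let $G=S_{N^\uparrow}\times S_{N^\downarrow}$ be the group of permutations that preserve spin. A network that ignores spin is covered by using a single block, $G=S_N$.

A function $\Psi:\mathbb R^{3N}\to\mathbb R$ is *antisymmetric* if $\Psi(gr)=\sigma(g)\Psi(r)$ for all $g\in G$. Its *nodal domains* are the connected components of $\{\Psi\ne0\}$. A map $\alpha:\mathbb R^{3N}\to\mathbb R^N$ is *equivariant* if $\alpha(gr)=g\alpha(r)$ for all $g\in G$.

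## 3 The Sortlet as a Trace

### 3.1 The Sortlet Ansatz

Given $a\in\mathbb R^N$, choose $\pi$ so that $b=\pi a$ is nondecreasing, and set
$$S(a)=\sigma(\pi)\prod_{i=1}^N(b_{i+1}-b_i),\qquad b_{N+1}:=b_1 .$$
The product closes up cyclically, as in [1, Figure 1]. The sortlet of an equivariant map $\alpha$ is $\Psi_\alpha=S\circ\alpha$.

Now let
$$M(x)=\begin{pmatrix}x\\1\end{pmatrix}\begin{pmatrix}1&-x\end{pmatrix},\qquad\text{so that}\qquad M(x)M(y)=(y-x)\begin{pmatrix}x&-xy\\1&-y\end{pmatrix}.$$
Adding the same formula with $x$ and $y$ exchanged gives
$$M(x)M(y)+M(y)M(x)=-(x-y)^2I. \tag{1}$$
For a real tuple $a$ of any length $n$, sorted as $b=\pi a$, define
$$T(a)=\sigma(\pi)\,M(b_1)\cdots M(b_n),\qquad T(\varnothing)=I .$$
The choice of $\pi$ does not matter, since $M(x)^2=0$. In this product, each row vector meets the next column vector to give $b_{i+1}-b_i$, and the trace pairs the last row with the first column. Hence
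$$S(a)=\operatorname{tr}T(a). \tag{2}$$

### 3.2 Properties of the Sortlet

**Proposition 1.** *For every permutation $g$ we have $T(ga)=\sigma(g)T(a)$. Consequently $S(ga)=\sigma(g)S(a)$, and $\Psi_\alpha$ is antisymmetric.*

*Proof.* If $\pi$ sorts $a$, then $\pi g^{-1}$ sorts $ga$ to the same tuple. ∎

The full ansatz of [1] is a sum of sortlets with $G$-invariant coefficients, so it is antisymmetric too.

**Proposition 2.** *Let $t\in\mathbb R$ and $a\in\mathbb R^n$, and write $a^{(j)}$ for $a$ with its $j$th entry deleted. Then*
$$\boxed{\;T(t,a)=M(t)\,T(a)+\sum_{j=1}^n(-1)^{j-1}(t-a_j)_+^2\;T\big(a^{(j)}\big).\;} \tag{3}$$
*Consequently $S$ is a polynomial in the functions $a_i$ and $(a_i-a_j)_+^2$, and $\Psi_\alpha$ is $C^1$ on $\mathbb R^{3N}$ whenever $\alpha$ is.*

*Proof.* By Proposition 1, exchanging $a_i$ and $a_{i+1}$ negates both sides of (3): in the sum, terms $i$ and $i+1$ trade places, and every term changes sign. So we may assume that $a$ is sorted. Put
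$$W_j=(-1)^j\,M(a_1)\cdots M(a_j)\,M(t)\,M(a_{j+1})\cdots M(a_n).$$
Then $W_0=M(t)T(a)$, and $W_k=T(t,a)$ for $k=\#\{j:a_j<t\}$. By (1),
$$W_j-W_{j-1}=(-1)^{j-1}(t-a_j)^2\,T\big(a^{(j)}\big).$$
Summing over $1\le j\le k$ gives (3).

By induction on length, starting from $T(\varnothing)=I$, every entry of $T(a)$ is therefore a polynomial in the $C^1$ functions $a_i$ and $(a_i-a_j)_+^2$. By (2), so is $S$, and the chain rule finishes the proof. ∎

This completes the proof of the main theorem.

**Remark: Doesn't the local energy need two derivatives?** The derivative of $x_+^2$ is Lipschitz, so $\nabla\Psi_\alpha$ is locally Lipschitz when $\alpha$ is $C^2$. The distributional Laplacian of $\Psi_\alpha$ is then a locally bounded function, with no singular part on the ties. The example in Section 1.3 shows that $C^2$ regularity can fail.

**Remark: What if the product is not closed up?** Omitting the factor $b_1-b_N$ from $S$ gives the lower-left entry of $T$. Both propositions therefore hold for that convention as well.

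## 4 Universality and Comparison with the Vandermonde Ansatz

### 4.1 Non-smooth universality

**Proposition 3.** *Every real antisymmetric $\Psi$, in particular every real ground state, equals $\Psi_\alpha$ for some equivariant and possibly discontinuous $\alpha$.*

*Proof.* Define
$$s(t)=\Big(\frac{|t|}{N-1}\Big)^{1/N}\cdot\begin{cases}(1,2,3,\dots,N),&t\le0,\\(2,1,3,\dots,N),&t>0.\end{cases}$$
Since $S(1,\dots,N)=1-N$ and $S(ca)=c^NS(a)$ for $c\ge0$, we have $S(s(t))=t$.

Where two electrons of equal spin coincide, $\Psi$ vanishes, and we set $\alpha=0$. The group $G$ acts freely on the remaining configurations. Choose one point $r$ in each of their orbits, for example by ordering each spin block lexicographically, and set $\alpha(gr)=g\,s(\Psi(r))$. This map is equivariant, and $\Psi_\alpha(gr)=\sigma(g)\Psi(r)=\Psi(gr)$. ∎

This is the scaled-rank construction of [1, Proposition 4], with a swap to control the sign as in [2, Corollary 1].

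### 4.2 The nodal obstruction

The Vandermonde ansatz of [2] is, up to a fixed sign, $V_\alpha=\prod_{i<j}(\alpha_i-\alpha_j)$.

**Proposition 4.** *Let $\alpha$ be continuous and equivariant. Then $V_\alpha$ and $\Psi_\alpha$ have the same nodal domains, and $G$ permutes them freely. Unless these functions vanish identically, the number of domains is therefore infinite or a positive multiple of $|G|$.*

*Proof.* Both functions are nonzero exactly on the union of the disjoint open sets
$$U_\pi=\{r:\pi\alpha(r)\text{ is strictly increasing}\},\qquad\pi\in S_N .$$
A nodal domain is connected, so it lies in a single $U_\pi$. Any $g\ne\mathrm{id}$ in $G$ carries it to a nodal domain in $U_{\pi g^{-1}}$, which is disjoint from $U_\pi$. ∎

The application in [1] starts from the fact, quoted there from the literature, that the ground states of Li and Be have two nodal domains. Given the same fact, Proposition 4 yields the following.

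- **If $\alpha$ ignores spin,** there are at least $N!$ domains. This is at least the number $N^\uparrow!+N^\downarrow!$ of [1] whenever both spins occur. It excludes both Li and Be.
- **If $\alpha$ sees spin labels,** there are at least $N^\uparrow!\,N^\downarrow!$ domains. This is at least $N^\uparrow!+N^\downarrow!$ whenever $N^\uparrow,N^\downarrow\ge2$. It excludes Be. It does not exclude Li, which can in fact be represented exactly (Appendix A.1).

**Remark: Shouldn't the count be a sum?** Proposition 5 of [1] asserts exactly $N^\uparrow!+N^\downarrow!$ domains. For Li that would be three, whereas Proposition 4 shows that the number is even or infinite. The lower bound $|G|$ is the best possible (Appendix A.2).

## 5 Related Work

The sortlet and the results reproved here are due to Richter-Powell et al. [1]. The idea behind Proposition 4, that scores cannot change order without producing a node, is also theirs. Universality through a canonical ordering goes back to Pfau et al. [3, Appendix B], Hutter [4] and Pang et al. [2].

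Later work has pursued continuous universality with other ansätze. Ye et al. [5] use linearly many projected Vandermonde terms. Dym, Lu and Mizrachi [6] use the signed minimum gap, a piecewise linear relative of the sortlet.

The algebra in Section 3 is classical in kind. The matrix $T$ is a fermionic time-ordered product with the scores as times, and (3) is the inductive step of Wick's theorem [7], with contraction $(t-a_j)_+^2$. Writing a cyclic product of differences as a trace of rank-one matrices is a standard device in spinor calculations of scattering amplitudes [8].

The closest identity we know is due to Dzhumadil'daev [9]: the Pfaffian of order $2m$ with entries $(x_i-x_j)^2$ above the diagonal equals $-(-2)^{m-1}(x_1-x_2)\cdots(x_{2m}-x_1)$. Applied to sorted scores and extended by antisymmetry, it shows that for $N=2m$,
$$\operatorname{Pf}\big[(a_j-a_i)\,|a_j-a_i|\big]_{i,j}=-(-2)^{m-1}S(a).$$
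Our proofs do not rely on any of these results. To our knowledge, this algebra has not previously been applied to the sortlet.

## References

[1] J. Richter-Powell, L. Thiede, A. Aspuru-Guzik and D. Duvenaud. Sorting out quantum Monte Carlo. arXiv:2311.05598, 2023.

[2] T. Pang, S. Yan and M. Lin. $O(N^2)$ universal antisymmetry in fermionic neural networks. arXiv:2205.13205, 2022.

[3] D. Pfau, J. S. Spencer, A. G. D. G. Matthews and W. M. C. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Physical Review Research* 2:033429, 2020.

[4] M. Hutter. On representing (anti)symmetric functions. arXiv:2007.15298, 2020.

[5] H. Ye, R. Li, Y. Gu, Y. Lu, D. He and L. Wang. $\widetilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167, 2024.

[6] N. Dym, J. Lu and M. Mizrachi. Bi-Lipschitz ansatz for anti-symmetric functions. arXiv:2503.04263, 2025.

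[7] G. C. Wick. The evaluation of the collision matrix. *Physical Review* 80:268–272, 1950.

[8] L. Dixon. Calculating scattering amplitudes efficiently. arXiv:hep-ph/9601359, 1996.

[9] A. S. Dzhumadil'daev. Symmetry groups of pfaffians of symmetric matrices. *Eurasian Mathematical Journal* 15(3):46–54, 2024. arXiv:2201.11570.

## A Assorted Examples

### A.1 Lithium with spin labels

Let electrons 1 and 2 have spin up and electron 3 spin down. For any continuous real antisymmetric $\Psi$, take the real cube root $u=(\Psi/2)^{1/3}$ and set $\alpha=(-u,u,0)$. This map is continuous. It is equivariant because exchanging electrons 1 and 2 negates $u$. Finally,
$$V_\alpha=(-2u)(-u)(u)=\Psi .$$

### A.2 Exactly $|G|$ nodal domains

Let $x_i$ be the first coordinate of $r_i$, and let $d(r)$ be the product of $|x_i-x_j|$ over all pairs of equal spin. Let $F$ be the open convex set on which the $x_i$ increase strictly within each spin block. The translates $gF$, for $g\in G$, partition $\{d\ne0\}$.

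Set $\alpha(r)=d(r)\,g(1,\dots,N)$ on $gF$, and $\alpha=0$ where $d=0$. This map is equivariant and continuous on each $gF$. It is also continuous where $d=0$, since $|\alpha|$ is a constant multiple of $d$. The nodal domains of $V_\alpha$ and $\Psi_\alpha$ are exactly the $|G|$ sets $gF$.
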